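# A Short Proof of the Guarantee for Distributed Resilient Submodular Maximization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zhou and Tokekar gave a distributed algorithm with which $N$ robots, partitioned into $K$ cliques, each choose one strategy so that a normalized monotone submodular objective stays large after $\alpha<N$ worst-case attacks. We give a short, self-contained proof of their performance theorem. The proof subjects the optimal solution to the same attack as the algorithm's solution, and uses the fact that among the first $\alpha+1$ robots to decide in a clique, one must survive. It needs no global ranking of strategies, no comparison with a centralized algorithm, and no separate case for a single clique. It gives the approximation ratio $\max\{(1-\nu)/2,\ 1/(N-\alpha),\ 1/((K+1)(\alpha+1))\}$, where $\nu$ is the curvature over feasible sets. This one bound implies both cases of the original guarantee.**

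## I. Introduction

A robot team that may lose members has to plan for the value its survivors will deliver. When communication is local, it must also plan in small groups, and no group knows where the losses will fall. Zhou and Tokekar [1] address both difficulties for monotone submodular objectives, such as the number of tracked targets. In their algorithm, each clique of robots first takes up to $\alpha$ individually best strategies, called *oblivious* choices. It then serves its other robots greedily. This paper gives a direct proof of their main theorem about this algorithm.

**Related work.** *(Resilient submodular maximization)* The combination of oblivious and greedy choices was analyzed in the centralized setting by Tzoumas et al. [2], [3], and applied to target tracking in [4]. The proof in [1] reduces the distributed problem to that analysis. It ranks strategies across the whole network and deletes the top $\alpha$ robots. On the remaining subgraph it makes two comparisons: one with a centralized greedy run, and one with each clique's optimum, through a case analysis of the cliques. It imports a lemma and two parts of a proof from [3], the main theorem of [4], a greedy guarantee from [5], and a lemma from [6].

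The later journal treatment [7, Theorem 2] states only the curvature bound $(1-\nu)/2$, and also bases it on the centralized analysis. Liu et al. [8] use multi-hop communication to reproduce the centralized solution and inherit its guarantee. Corah [9] and Zhou et al. [7, Remark 2] obtain better curvature bounds when *every* choice is oblivious. Those results concern a different algorithm.

*(Distributed submodular maximization)* Without attacks, the greedy analysis of Fisher, Nemhauser and Wolsey [10] extends to agents that see only some earlier decisions [11], [12]. For $\alpha=0$, our third bound becomes $1/(K+1)$, the guarantee that Grimsman et al. [12] obtain for $K$ disjoint cliques.

Our ingredients come from these two lines of work. Inequality (10) below is the classical greedy argument [10] in its limited-information form [11], [12]. Bounding the resilient optimum by testing it against a convenient removal is the idea of [6, Lemma 2]. Charging attacked greedy choices to surviving oblivious ones, and using curvature to pass to individual values, come from [2], [3]. We apply these ideas directly to the surviving robots, which makes the reduction unnecessary. No cited result is assumed in the proof.

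**Contributions.**

- (*Proof*) We prove all of [1, Theorem 1], under its own assumptions, from one observation about the order of decisions and one greedy inequality.
- (*Guarantee*) The same argument strengthens the curvature-free part of that theorem. The ratios $1/(N-\alpha)$ and $1/((K+1)(\alpha+1))$ hold for every number $K$ of cliques.
- (*Examples*) We give instances that attain the first of these ratios. We also show that the comparison with centralized greedy in [1], which our proof avoids, can fail.

**Organization of rest of the paper.** Sections II and III recall the problem and the algorithm. Section IV states the guarantee and derives the original theorem from it. Section V gives the examples, and Section VI concludes. The proof is in the appendix.

**Notations:** We write $f(x)=f(\{x\})$ and $f(x\mid\mathcal A)=f(\mathcal A\cup\{x\})-f(\mathcal A)$. If $\mathcal S=\{s_1,\dots,s_N\}$ assigns strategy $s_i$ to robot $i$, and $\mathcal T$ is a set of robots, then $\mathcal S_{\mathcal T}=\{s_i:i\in\mathcal T\}$.

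## II. Problem Formulation

The robots $\mathcal R=\{1,\dots,N\}$ are the vertices of a communication graph $\mathcal G$. They have pairwise disjoint strategy sets $\mathcal X_i$, each of size $D$, with union $\mathcal X$. The objective $f:2^{\mathcal X}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. Thus

$$0\le f(x\mid\mathcal B)\le f(x\mid\mathcal A)\qquad\text{for all }\mathcal A\subseteq\mathcal B\subseteq\mathcal X,\ x\in\mathcal X. \tag{1}$$

For arbitrary $\mathcal A,\mathcal B\subseteq\mathcal X$, adding the elements of $\mathcal B$ to $\mathcal A$ one at a time gives

$$f(\mathcal B)\le f(\mathcal A\cup\mathcal B)\le f(\mathcal A)+\sum_{x\in\mathcal B}f(x\mid\mathcal A). \tag{2}$$

**Problem 1** (Distributed Resilient Submodular Maximization [1]). *Given an integer $0\le\alpha<N$ and a partition of $\mathcal G$ into cliques, choose a set $\mathcal S$ that approximates*

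$$f^\star=\max_{\substack{\mathcal S\subseteq\mathcal X\\ |\mathcal S\cap\mathcal X_i|=1\ \forall i\in\mathcal R}}\ \ \min_{\substack{\mathcal A\subseteq\mathcal S\\ |\mathcal A|\le\alpha}} f(\mathcal S\setminus\mathcal A), \tag{3}$$

*with communication confined to each clique.*

## III. Algorithm

### A. Clique Cover

As in [1, Theorem 1], the partition is already available and its construction is not counted in the running time. Let its cliques be $\mathcal C_1,\dots,\mathcal C_K$, where $K=\mathcal K(\mathcal G)$. Each has at most $\omega(\mathcal G)$ robots, where $\omega$ denotes the clique number.

### B. The Selection Rule

An oblivious choice is a greedy choice made against the empty set. The algorithm of [1] can therefore be written with one loop per clique.

> **Algorithm 1** (Zhou and Tokekar [1], restated)
>
> Each clique $\mathcal C$, in parallel, sets $\mathcal P\leftarrow\emptyset$. In rounds $t=1,\dots,|\mathcal C|$, it does the following:
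>
> 1. Among the unassigned robots $i\in\mathcal C$ and strategies $x\in\mathcal X_i$, choose a pair maximizing $f(x\mid\mathcal P)$. Break ties arbitrarily.
> 2. Assign $s_i\leftarrow x$.
> 3. If $t>\alpha$, add $s_i$ to $\mathcal P$.
>
> **Output:** $\mathcal S=\{s_1,\dots,s_N\}$.

The rounds $t\le\alpha$ produce the *local oblivious set* of [1], and the later rounds produce its *local greedy set*. We call the robots oblivious or greedy accordingly. A clique of at most $\alpha$ robots has no greedy robot.

## IV. Performance Analysis

**Curvature:** Let $\mathcal I$ be the partition matroid of sets with at most one strategy per robot. Following [1], [4], define

$$\nu=\nu_f(\mathcal I)=1-\min_{\mathcal B\in\mathcal I,\ x\in\mathcal B}\frac{f(x\mid\mathcal B\setminus\{x\})}{f(x)}. \tag{4}$$

Strategies with $f(x)=0$ are omitted from the minimum, and we put $\nu=0$ if $f$ is identically zero.

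**Theorem 1** (Performance of Algorithm 1). *For any instance of Problem 1, let $\mathcal S$ be an output of Algorithm 1. Let $\mathcal A^\star(\mathcal S)$ be a worst-case removal of at most $\alpha$ strategies from $\mathcal S$.*

1) (Approximation performance) *The set $\mathcal S$ contains exactly one strategy per robot, and*

$$f(\mathcal S\setminus\mathcal A^\star(\mathcal S))\ \ge\ \max\left[\frac{1-\nu}{2},\ \frac1{N-\alpha},\ \frac1{(K+1)(\alpha+1)}\right]f^\star. \tag{5}$$

2) (Running time) *With the cliques working in parallel and evaluations of $f$ at unit cost, Algorithm 1 takes $O(\omega^2(\mathcal G)D)$ time.*

The appendix contains the proof. We now check that this implies every assertion of [1, Theorem 1].

**Approximation performance.** For $K=1$, the ratio asserted in [1] is

$$\frac12\max\left[1-\nu,\ \frac1{\alpha+1},\ \frac1{N-\alpha}\right],$$

which is immediate from (5). For $K\ge2$, it is

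$$\max\left[\frac{1-\nu}2,\ \frac1{(\alpha+1)\mathcal K(\mathcal G_2)\omega(\mathcal G_2)},\ \frac1{(N-\alpha)\mathcal K(\mathcal G_2)\omega(\mathcal G_2)}\right].$$

Here $\mathcal G_2$ is obtained from $\mathcal G$ by deleting the $\alpha$ robots with the best individual strategies. Its $N-\alpha$ vertices are partitioned into $\mathcal K(\mathcal G_2)$ cliques of size at most $\omega(\mathcal G_2)$, so $\mathcal K(\mathcal G_2)\omega(\mathcal G_2)\ge N-\alpha$. The last two terms are therefore at most $1/(N-\alpha)$, and (5) gives this case too.

**Running time.** The bound in Theorem 1 is within the $O(\omega^2(\mathcal G)D^2)$ asserted in [1].

## V. Examples

In both examples, each strategy covers a set of targets and $f$ counts the targets covered. Neither example is needed for the proof.

### A. Sharpness of the curvature-free bounds

Take $K\ge2$ cliques of $\alpha+1$ robots each. Every robot can cover either one target common to the whole team or one private target. All decisions are made with $\mathcal P=\emptyset$, so Algorithm 1 may send every robot to the common target. Its value after the attack is then $1$, while the private targets give

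$$f^\star=N-\alpha=(K-1)(\alpha+1)+1.$$

Thus the ratio $1/(N-\alpha)$ is attained, and $K+1$ in (5) cannot be replaced by $K-1$.

### B. Comparison with centralized greedy

Inequality (9) of [1] rests on the claim that, on $\mathcal G_2$, the individual values chosen by Algorithm 1 sum to at least those chosen by centralized greedy. This need not hold.

Take $\alpha=0$, so that $\mathcal G_2=\mathcal G$, with cliques $\{1\}$ and $\{2,3\}$. The three strategy sets are $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$. In this order, the six strategies cover $8,1,7,6,5,2$ targets. Strategies $a$ and $b$ share two targets, $b$ and $c$ share four others, and there is no other overlap.

Algorithm 1 selects $a,b,c'$, whose individual values sum to $17$. Centralized greedy selects $a,b',c$, whose individual values sum to $19$. Since $\nu=6/7<1$, that inequality fails here. The theorem of [1] remains true, by Theorem 1.

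## VI. Conclusion

The guarantee of Zhou and Tokekar follows from comparing their algorithm with the optimum on the same surviving robots. This comparison treats any number of cliques at once, requires no centralized result, and strengthens the curvature-free bounds of [1]. We have not determined the best possible dependence on the curvature.

## Appendix

***Proof for Theorem 1:*** Algorithm 1 assigns each robot exactly once, so $\mathcal S$ is feasible. By monotonicity, we may assume that the worst-case attack removes exactly $\alpha$ robots. Let $\mathcal T$ be the set of the $N-\alpha$ survivors, and let $V=f(\mathcal S_{\mathcal T})$ be their value. Let $\mathcal Q$ be the set of all greedy robots. Write $\mathcal P_i\subseteq\mathcal S_{\mathcal Q}$ for the set $\mathcal P$ against which $s_i$ was chosen.

**Proof of approximation ratio.** The first $\alpha+1$ choices in a clique are made with $\mathcal P=\emptyset$. So if robot $j$ is assigned in one of these rounds, and robot $i$ of the same clique is assigned no earlier, then

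$$f(x)\le f(s_j)\qquad\text{for all }x\in\mathcal X_i. \tag{6}$$

This observation has two consequences:

$$f(x)\le V\qquad\text{for all }i\in\mathcal T\cup\mathcal Q,\ x\in\mathcal X_i, \tag{7}$$

$$\sum_{i\in\mathcal Q}f(s_i)\le\sum_{i\in\mathcal T}f(s_i). \tag{8}$$

For (7), apply (6) with a surviving robot $j$, so that $f(s_j)\le V$. If $i$ is greedy, one of the first $\alpha+1$ robots of its clique survives and serves as $j$. Otherwise $i$ is an oblivious survivor, and we take $j=i$.

For (8), consider a clique of size $n>\alpha$. By (6), its greedy robots hold its $n-\alpha$ smallest values $f(s_i)$, while at least $n-\alpha$ of its robots survive. The other cliques have no greedy robots, so summing over the cliques gives (8).

Now let $\mathcal S^\star=\{s_1^\star,\dots,s_N^\star\}$ be optimal in (3). Removing the same robots from $\mathcal S^\star$ is an admissible attack, so

$$f^\star\le f(\mathcal S^\star_{\mathcal T}). \tag{9}$$

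By (1) and the selection rule, $f(s_i^\star\mid\mathcal S_{\mathcal Q})\le f(s_i^\star\mid\mathcal P_i)\le f(s_i\mid\mathcal P_i)$. Hence (9) and (2) give

$$f^\star\le f(\mathcal S_{\mathcal Q})+\sum_{i\in\mathcal T}f(s_i\mid\mathcal P_i). \tag{10}$$

The three bounds in (5) follow.

*a) The bound $(1-\nu)/2$.* By submodularity and (8), each of the two terms on the right of (10) is at most $\sum_{i\in\mathcal T}f(s_i)$. Building the set $\mathcal S_{\mathcal T}\in\mathcal I$ one element at a time and applying (4) at each step, we get

$$V\ge(1-\nu)\sum_{i\in\mathcal T}f(s_i)\ge\frac{1-\nu}{2}\,f^\star.$$

*b) The bound $1/(N-\alpha)$.* By (9), submodularity and (7),

$$f^\star\le\sum_{i\in\mathcal T}f(s_i^\star)\le(N-\alpha)V.$$

*c) The bound $1/((K+1)(\alpha+1))$.* By (1), (2) and (7), the first term on the right of (10) satisfies

$$f(\mathcal S_{\mathcal Q})\le f(\mathcal S_{\mathcal T})+\sum_{i\in\mathcal Q\setminus\mathcal T}f(s_i)\le(\alpha+1)V.$$

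Each clique $\mathcal C$ also contributes at most $(\alpha+1)V$ to the sum in (10). It has at most $\alpha$ oblivious survivors, each contributing at most $V$. Its greedy survivors $\mathcal H=\mathcal C\cap\mathcal Q\cap\mathcal T$ together contribute

$$\sum_{i\in\mathcal H}f(s_i\mid\mathcal P_i)\le\sum_{i\in\mathcal H}f(s_i\mid\mathcal P_i\cap\mathcal S_{\mathcal H})=f(\mathcal S_{\mathcal H})\le V,$$

where the middle sum telescopes in the order of assignment. Therefore $f^\star\le(K+1)(\alpha+1)V$.

**Proof of running time.** A clique performs at most $\omega(\mathcal G)$ rounds, and each round scans at most $\omega(\mathcal G)D$ marginal values. The cliques run in parallel, so the time is $O(\omega^2(\mathcal G)D)$. ∎
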